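# Strong convergence theorems for minimization, variational inequality and fixed point problems with discontinuous monotone operators in real Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We seek a point of a closed convex set $K$ that minimizes a convex function, solves a monotone variational inequality in Minty's sense, and is fixed by a sequence of quasi-nonexpansive mappings. Such a point is assumed to exist, and the sequence is assumed to satisfy a joint demiclosedness condition. Sow obtained strong convergence for this problem when the operator is inverse strongly monotone. We give a viscosity proximal algorithm, with one operator value per step and no line search, that converges strongly for every locally bounded monotone operator, and for every monotone operator on $K$ when $K$ has an interior point. The operator may be set-valued, discontinuous and unbounded on bounded sets. For separable $K$ we then prove that a deterministic method using only values of the operator can handle all monotone operators on $K$ if and only if $K$ has nonempty intrinsic core.

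**Keywords:** Monotone operator, Variational inequality, Proximal point algorithm, Quasi-nonexpansive mappings, Viscosity approximation, Intrinsic core.

**2020 MSC:** 47J25, 47H05, 47H09, 47J20.

## 1. Introduction

Throughout, $K$ is a nonempty closed convex set in a real Hilbert space $H$. By a *monotone operator on $K$* we mean a map $A$ that assigns a nonempty set $Ax\subset H$ to every $x\in K$ and satisfies
$$\langle u-v,x-y\rangle\ge 0\qquad (x,y\in K,\ u\in Ax,\ v\in Ay).$$
Its variational inequality has a Stampacchia form and a Minty form, with solution sets
$$VI(A,K)=\{p\in K:\ \text{some } v\in Ap \text{ satisfies } \langle v,y-p\rangle\ge0\ \text{ for all } y\in K\},$$
$$M(A,K)=\{p\in K:\ \langle v,y-p\rangle\ge0\ \text{ for all } y\in K,\ v\in Ay\}.$$
The set $M(A,K)$ is closed and convex and contains $VI(A,K)$. The two sets agree when $A$ is single-valued and hemicontinuous (Minty's lemma). They also agree when $A+N_K$ is maximal monotone, where $N_K$ is the normal cone.

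A mapping $T:K\to K$ with a fixed point is *quasi-nonexpansive* when $\|Tx-p\|\le\|x-p\|$ for $x\in K$ and $p\in Fix(T)$. Sow combined such mappings with the proximal point algorithm and Moudafi's viscosity method [12] as follows.

**Theorem 1.1 (Sow [19, Theorem 3.1]).** *Let $A:K\to H$ be $\alpha$-inverse strongly monotone, $f:K\to K$ a contraction, and $g:K\to(-\infty,+\infty]$ proper, convex and lower semicontinuous. Let $T_n:K\to K$ be quasi-nonexpansive, and suppose that*

*(a) $\sum_n\sup_{x\in B}\|T_{n+1}x-T_nx\|<\infty$ for bounded $B\subset K$, and $T=\lim T_n$ satisfies $Fix(T)=\bigcap_nFix(T_n)$;*

*(b) $I-T$ is demiclosed at $0$.*

*Take $\alpha_n,\beta_n\in[0,1]$ with $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\liminf\beta_n(1-\beta_n)>0$. Take $\inf\lambda_n>0$, and $\theta_n$ in a compact subset of $(0,\min\{1,2\alpha\})$. If $\bigcap_nFix(T_n)\cap VI(A,K)\cap\operatorname{argmin}_Kg$ is nonempty, then the iteration*
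$$\begin{cases}u_n=\operatorname{argmin}_{u\in K}\big[g(u)+\frac1{2\lambda_n}\|u-x_n\|^2\big],\\ z_n=P_K(u_n-\theta_nAu_n),\\ y_n=\beta_nz_n+(1-\beta_n)T_nz_n,\\ x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T_ny_n\end{cases}\tag{1.1}$$
*converges in norm to a point of that set.*

**Remark 1.2.** Scheme (1.1) can fail for a linear monotone operator. Take $K=\mathbb R^2$, $g=0$, $T_n=I$, $f=0$, and let $A$ be the rotation by $\pi/2$. Then $\|x_{n+1}\|=(1-\alpha_n)(1+\theta_n^2)^{1/2}\|x_n\|$, which tends to infinity if $x_0\ne0$ and all $\alpha_n<1$. A theorem for general monotone operators therefore needs a modified iteration.

It is known how to relax (a) and (b). Aoyama and Kohsaka [3] work with the condition (Z) recalled in Section 2; see also [2]. Sulaver [20] recently treated $W$-mappings that need not converge, again with inverse strongly monotone operators.

As for $A$, Maingé [11] covers Lipschitz monotone operators by an extragradient step. Line searches, as in Bello Cruz and Iusem [5], reach operators that are uniformly continuous on bounded sets. For a single set-valued operator, Bruck [8] proved strong convergence of a regularized iteration when the iterates and the selected values stay bounded. Nevanlinna [13] and Chidume and Djitte [10] have related results under continuity or boundedness assumptions. Bruck [9] also proved weak convergence of the averages of $x_{n+1}=P_K(x_n-\theta_na_n)$, $a_n\in Ax_n$, provided that
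$$\sum\theta_n=\infty,\qquad \sum\theta_n^2\|a_n\|^2<\infty.\tag{1.2}$$
Normalized steps, as in [1], secure (1.2) when $A$ is bounded on bounded sets. In infinite dimensions, even a continuous monotone operator on all of $H$ can lack that property. This leaves two questions.

**Q1:** Is there an explicit iteration like (1.1) that converges strongly when $A$ is neither continuous nor bounded on bounded sets?

**Q2:** For which sets $K$ can the problem be solved from values of $A$, with no assumption on $A$ except monotonicity?

Theorem 3.1 answers Q1 for locally bounded $A$, and for all monotone $A$ when $K$ has an interior point. Its hypotheses on the data follow from those of Theorem 1.1, and its limit is the point identified in Sow's proof. Corollary 3.6 answers Q2 for separable $K$ and deterministic methods: these are exactly the sets whose *intrinsic core*
$$\operatorname{icr}K=\{c\in K:\ \text{for each } y\in K \text{ there is } s>0 \text{ with } c+s(c-y)\in K\}$$
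is nonempty. They include the finite-dimensional sets and the centrally symmetric ones, such as the Hilbert cube and order intervals in $L^2(0,1)$. They do not include the positive cone of $\ell^2$. To our knowledge, both answers are new even when $g=0$ and $T_n=I$.

The averaging argument used for Q1 comes from Bruck [9]. Comparing a discrete scheme with an evolution equation is also classical [14]; we use it to prove that our step rule satisfies (1.2). For Q2 we prove that Minty's inequalities need only be tested on a countable set. When the domain has an interior point, recovery of a monotone operator from a dense set is known [6]. Our argument needs no interior point, and its use of infinite convex combinations was suggested by the proof of Simons' inequality [18].

## 2. Preliminaries

We use the standard properties of projections and proximal mappings [4]. In particular, they are nonexpansive, and $I-T$ is demiclosed at $0$ for nonexpansive $T$. The fixed point set of a quasi-nonexpansive mapping is closed and convex. For convex weights $\mu_i$ and vectors in $H$,
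$$\Big\|\sum_i\mu_ix_i\Big\|^2=\sum_i\mu_i\|x_i\|^2-\sum_{i<j}\mu_i\mu_j\|x_i-x_j\|^2,\qquad \|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle.\tag{2.1}$$
An operator is *locally bounded at $x$* if it maps some relative neighbourhood of $x$ in its domain into a bounded set.

**Lemma 2.1 (Rockafellar [16]; see [15, Theorem 2.28]).** *A monotone operator from a Banach space into its dual is locally bounded at every interior point of its domain.*

**Lemma 2.2 ([7, Theorem 3.1]).** *Let $B$ be maximal monotone in $H$ and $v\in Bx$. There is a $\|v\|$-Lipschitz curve $\xi:[0,\infty)\to\operatorname{dom}B$ with $\xi(0)=x$ and $-\xi'(t)\in B\xi(t)$ for almost every $t$.*

**Definition 2.3 (cf. [2, 3]).** A sequence of mappings $T_n:K\to K$ with a common fixed point satisfies *condition (Z)* if
$$n_k\uparrow\infty,\quad v_k\rightharpoonup v,\quad v_k-T_{n_k}v_k\to0\quad\Longrightarrow\quad v\in\bigcap_nFix(T_n).$$

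Assumptions (a) and (b) imply (Z), because (a) gives $T_n\to T$ uniformly on bounded sets. The following standard averaging argument adds countably many constraints to such a sequence.

**Lemma 2.4.** *Let $T_n$ and $R_j$ $(n,j\ge0)$ be quasi-nonexpansive self-mappings of $K$, all with a common fixed point. Suppose that $\{T_n\}$ satisfies (Z) and that each $I-R_j$ is demiclosed at $0$. Then*
$$\widetilde T_n=I+\tfrac14(T_n-I)+\sum_{j=0}^n2^{-j-3}(R_j-I)\tag{2.2}$$
*is quasi-nonexpansive, $Fix(\widetilde T_n)=Fix(T_n)\cap\bigcap_{j\le n}Fix(R_j)$, and $\{\widetilde T_n\}$ satisfies (Z).*

**Proof.** The identity has weight at least $1/2$ in the convex combination (2.2). For $p\in Fix(T_n)\cap\bigcap_{j\le n}Fix(R_j)$, (2.1) gives
$$\tfrac18\|T_nx-x\|^2+\sum_{j\le n}2^{-j-4}\|R_jx-x\|^2\le\|x-p\|^2-\|\widetilde T_nx-p\|^2 .$$
This proves the first two claims. Now let $p$ be fixed by all the mappings, and suppose that $v_k\rightharpoonup v$ and $v_k-\widetilde T_{n_k}v_k\to0$. The right side tends to $0$ along $(n,x)=(n_k,v_k)$. Hence $v_k-T_{n_k}v_k\to0$, and $v_k-R_jv_k\to0$ for each $j$. So $v$ is fixed by every $T_n$ and every $R_j$. $\square$

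The next two lemmas are the main tool for Q2. They are not needed for Theorem 3.1.

**Lemma 2.5.** *Let $a:K\to H$ be monotone, $c\in\operatorname{icr}K$ and $0<\eta<1$. Let $d_k\in K$ converge in norm to $m$, and put $z_k=(1-\eta)d_k+\eta c$ and $z=(1-\eta)m+\eta c$. For every $n$ and every $\delta>0$, some finite rational convex combination $x$ of $\{z_k:k\ge n\}$ satisfies $\langle a(x),x-z\rangle\le\delta$.*

**Proof.** *Step 1: transfer to $\ell^1$.* Write $|\cdot|$ for the norm of $\ell^1$. Define $W:\ell^1\to H$ by $W\xi=\sum_k\xi_k(z_k-z)$, and let $P=\{\xi\ge0:|\xi|\le1\}$. Then
$$z+WP\subset(1-\eta)K+\eta c\subset K.\tag{2.3}$$
Splitting $\xi$ into positive and negative parts shows that each $W\xi$ is a positive multiple of some $y_1-y_2$ with $y_1,y_2\in K$. For small $s>0$, both $c+s(y_1-c)$ and $c+s(c-y_2)$ lie in $K$, and so does their midpoint $c+\frac s2(y_1-y_2)$.

Thus the closed convex set $\{\xi:c+W\xi\in K\}$ is absorbing. By Baire's theorem it is a neighbourhood of $0$. With (2.3), this gives $\rho>0$ such that $O=\{\xi:z+W\xi\in K\}$ contains the $\rho$-neighbourhood of $P$. In particular, every $\xi\ge0$ with $|\xi|<1+\rho$ is interior to $O$.

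For $\xi\in O$ and $\zeta\in\ell^1$ put $[\xi,\zeta]=\langle a(z+W\xi),W\zeta\rangle$. The map $\xi\mapsto[\xi,\cdot]$ is monotone from $O$ to $(\ell^1)^*$. With $\gamma_n=\sup_{k\ge n}\|z_k-z\|\to0$, we have
$$|[\xi,\zeta]|\le\|a(z+W\xi)\|\,\gamma_n|\zeta|\quad\text{if }\operatorname{supp}\zeta\subset[n,\infty).\tag{2.4}$$
Let $C_n$ be the set of rational probability vectors with finite support in $[n,\infty)$. For $h\ge0$ and $t>0$ with $|h|+t<1+\rho$, define
$$\pi(h,t)=\lim_{n\to\infty}\ \inf_{u\in C_n}[h+tu,u].$$
The infimum increases with $n$, so it never exceeds $\pi(h,t)$. By monotonicity, $\pi$ is nondecreasing in $t$ and $[h+tu,u]\ge[h,u]$. Hence $\pi(h,t)\in[0,\infty]$ by (2.4). We must show that $\pi(0,1)=0$.

*Step 2: an inequality for $\pi$.* Let $\sigma>0$ satisfy $|h|+t+2\sigma<1+\rho$, and let $N$ be an integer with $\tau=t/N\le\sigma$. Fix $n$ and put $\pi_i=\sup_{u\in C_n}\pi(h+i\tau u,2\sigma)$. We claim that
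$$\pi(h,t)\le\frac{e^{t/\sigma}}N\sum_{i=0}^{N-1}\pi_i.\tag{2.5}$$
We may assume that all $\pi_i$ are finite. Given $n'\ge n$ and $\delta>0$, we choose $u_0,\dots,u_{N-1}\in C_{n'}$ in turn, writing
$$h_i=h+\tau\sum_{j<i}u_j,\qquad \xi_i=h_i+(\tau+\sigma)u_i.$$
Since $\pi(h_i,\tau+\sigma)\le\pi_i$, there are vectors $u_i$ supported arbitrarily far out with $[\xi_i,u_i]\le\pi_i+\delta$. By (2.4), we can therefore also require $|[\xi_j,u_i]|\le\delta$ for all $j<i$.

Put $S_i=\tau\sum_{j\ge i}[h_N,u_j]$, with $S_N=0$. We have $\xi_i-h_N=\sigma u_i-\tau\sum_{j>i}u_j$. Monotonicity at $\xi_i$ and $h_N$ therefore gives
$$\sigma[h_N,u_i]-S_{i+1}\le\sigma(\pi_i+\delta)+t\delta.$$
So $S_i\le(1+\tau/\sigma)S_{i+1}+\tau(\pi_i+\delta')$, where $\delta'=\delta(1+t/\sigma)$. It follows that $S_0\le e^{t/\sigma}\tau\sum_i(\pi_i+\delta')$. On the other hand, $S_0=t[h+tu,u]$ for $u=N^{-1}\sum_iu_i\in C_{n'}$. Letting $\delta\to0$ and then $n'\to\infty$ proves (2.5).

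We draw two consequences, each valid for every $n$.

**(I)** If $\pi(h,t)>0$, $t'>0$ and $|h|+t+t'<1+\rho$, then $\pi(h+ru,t')>0$ for some $r\in[0,t)$ and $u\in C_n$. To see this, take $\sigma=t'/2$.

**(II)** If $0<\pi(h,t)<\infty$ and $|h|+2t<1+\rho$, then $\pi(h+\frac{it}8u,t)>0$ for some $i\in\{1,\dots,7\}$ and $u\in C_n$. Here take $\sigma=t/2$ and $N=8$, and note that $\pi_0=\pi(h,t)$ and $e^2<8$.

*Step 3: localization.* Suppose that $\pi(0,1)>0$. Put $t_0=1$ and $t_j=2^{-j-1}\rho$ for $j\ge1$. By (I) there are vectors $h^0=0\le h^1\le\cdots$ with $|h^{j+1}-h^j|\le t_j$ and $\pi(h^j,t_j)>0$. They converge to a nonnegative vector of norm at most $1+\rho/2$, at which Lemma 2.1 applies.

For large $j$, the pair $(\omega_0,r_0)=(h^j,t_j)$ therefore satisfies $\pi(\omega_0,r_0)>0$ and $|\omega_0|+8r_0<1+\rho$, and the functionals $[\xi,\cdot]$ are uniformly bounded on the ball $|\xi-\omega_0|\le8r_0$. The remaining construction stays in this ball, so all values of $\pi$ that occur are finite.

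*Step 4: a contradiction.* Put $r_j=2^{-j}r_0$. We construct vectors $\omega_j\ge0$ with $\pi(\omega_j,r_j)>0$ and $|\omega_{j+1}-\omega_j|\le4r_j$, together with integers $n_0\le n_0'\le n_1\le n_1'\le\cdots$.

Given $\omega_j$, let $\epsilon_j=\pi(\omega_j,r_j)/2$. Choose $n_j$ so large that
$$\gamma_{n_j}\le\frac{\epsilon_j}{j+1},\qquad [\omega_j+r_ju,u]\ge\epsilon_j\quad\text{for all }u\in C_{n_j}.$$
Apply (II) repeatedly, with $t=r_j$ and $n=n_j$, until the added vector has norm at least $2r_j$. This yields $\omega_j'=\omega_j+ru$ with $2r_j\le r<3r_j$, $u\in C_{n_j}$ and $\pi(\omega_j',r_j)>0$. For this $u$ put $\zeta_j=\omega_j+r_ju$. Then
$$[\zeta_j,\omega_j'-\zeta_j]=(r-r_j)[\zeta_j,u]\ge r_j\epsilon_j .$$
Next choose $n_j'\ge n_j$ with $\|a(z+W\zeta_j)\|\gamma_{n_j'}\le\epsilon_j/10$. By (I), we can add to $\omega_j'$ a nonnegative vector of norm less than $r_j$, supported in $[n_j',\infty)$, to obtain $\omega_{j+1}$ with $\pi(\omega_{j+1},r_{j+1})>0$.

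Let $\omega=\lim\omega_j\in O$. The vector $\omega-\omega_j'$ is supported in $[n_j',\infty)$ and has norm at most $5r_j$. The vector $\omega-\zeta_j$ is supported in $[n_j,\infty)$ and has norm at most $7r_j$. By (2.4) and monotonicity,
$$\frac{r_j\epsilon_j}2\le[\zeta_j,\omega-\zeta_j]\le[\omega,\omega-\zeta_j]\le\|a(z+W\omega)\|\,\frac{7r_j\epsilon_j}{j+1}.$$
Thus $\|a(z+W\omega)\|\ge(j+1)/14$ for every $j$, which is impossible. $\square$

**Lemma 2.6.** *Let $A$ be a monotone operator on $K$ and $c\in\operatorname{icr}K$. Let $D$ be a dense subset of $K$ that contains $c$ and is closed under rational convex combinations. For any choice of $a(d)\in Ad$,*
$$M(A,K)=\{p\in K:\ \langle a(d),d-p\rangle\ge0\ \text{ for all } d\in D\}.$$

**Proof.** The inclusion $\subset$ is clear. Extend $a$ to a selection of $A$ on $K$. Let $p$ belong to the right side, and let $y\in K$ and $v\in Ay$. Put $m=(p+y)/2$ and $z=(1-\eta)m+\eta c$, with $\eta\in(0,1)$ rational.

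Lemma 2.5, applied to a sequence in $D$ tending to $m$, gives $x_n\in D$ with $x_n\to z$ and $\limsup\langle a(x_n),x_n-z\rangle\le0$. Since
$$x_n-z=\tfrac{1-\eta}2(x_n-p)+\tfrac{1-\eta}2(x_n-y)+\eta(x_n-c),$$
monotonicity and the choice of $p$ give
$$\langle a(x_n),x_n-z\rangle\ge\tfrac{1-\eta}2\langle v,x_n-y\rangle+\eta\langle a(c),x_n-c\rangle .$$
Let $n\to\infty$ and then $\eta\to0$. We obtain $\langle v,m-y\rangle\le0$, that is, $\langle v,y-p\rangle\ge0$. $\square$

## 3. Strong convergence theorems

The positive results use the following assumptions.

**(H)** $A$ is a monotone operator on $K$. The function $g:K\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous. The mappings $T_n:K\to K$ are quasi-nonexpansive and satisfy (Z). The map $f:K\to K$ is a contraction with coefficient $b<1$. Finally,
$$\Gamma:=\bigcap_nFix(T_n)\cap M(A,K)\cap\operatorname{argmin}_Kg\ne\emptyset .$$

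Since $\Gamma$ is closed and convex, the contraction $P_\Gamma f$ has a unique fixed point $x^*$, and
$$\langle f(x^*)-x^*,p-x^*\rangle\le0\qquad(p\in\Gamma).\tag{3.1}$$
Fix numbers $\lambda_n\ge\lambda>0$ and $s_n\in(0,\frac12]$ with $\sum s_n=\infty$ and $\sum s_n^2<\infty$.

**Theorem 3.1.** *Assume (H). Let $c\in K$ be such that*

**(L)** *$A$ is locally bounded at $(1-\eta)x+\eta c$ for all $x\in K$ and $0<\eta<1$.*

*Starting from $x_0\in K$ and $t_0=1$, define*
$$\begin{cases}
\eta_n=2^{-\lfloor t_n\rfloor},\quad w_n=(1-\eta_n)x_n+\eta_nc,\quad a_n\in Aw_n,\\[2pt]
\theta_n=s_n/\max\{1,\|a_0\|,\dots,\|a_n\|\},\quad t_{n+1}=t_n+\theta_n,\quad\alpha_n=\theta_n/t_{n+1},\\[2pt]
z_n=P_K(x_n-\theta_na_n),\\[2pt]
u_n=\operatorname{argmin}_{u\in K}\big[g(u)+\frac1{2\lambda_n}\|u-z_n\|^2\big],\\[2pt]
y_n=(1-\theta_n)z_n+\frac{\theta_n}2(u_n+T_nz_n),\\[2pt]
x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)y_n .
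\end{cases}\tag{3.2}$$
*Then $x_n\to x^*$ in norm, for every choice of the values $a_n$.*

**Proof.** The letter $C$ denotes constants independent of $n$. Put
$$\rho_n=\|z_n-u_n\|+\|z_n-T_nz_n\|,\qquad\varepsilon_n=s_n^2+\theta_n\eta_n,\qquad\Delta_n=\|x_n-x^*\|^2.$$
For each integer $k$, the $\theta_n$ with $\lfloor t_n\rfloor=k$ have sum at most $3/2$. Hence $\sum\varepsilon_n<\infty$.

*Step 1: basic estimates.* Fix $a_c\in Ac$. Since $w_n-c=(1-\eta_n)(x_n-c)$, monotonicity gives $\langle a_n,x_n-c\rangle\ge\langle a_c,x_n-c\rangle$. Also $x_n=w_n+\eta_n(x_n-c)$ and $\theta_n\|a_n\|\le s_n$. Therefore, for $y\in K$,
$$\|z_n-y\|^2\le\|x_n-y\|^2-2\theta_n\langle a_n,w_n-y\rangle+2\theta_n\eta_n\|a_c\|\,\|x_n-c\|+s_n^2.\tag{3.3}$$
For $y=x^*$ the inner product is nonnegative, because $x^*\in M(A,K)$. Neither $u_n$ nor $T_nz_n$ is farther from $x^*$ than $z_n$ is. So (2.1) and $\theta_n\le\frac12$ give
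$$\|y_n-x^*\|^2\le\|z_n-x^*\|^2-\tfrac18\theta_n\rho_n^2.\tag{3.4}$$

Let $q=f(x^*)-x^*$ and $r_n=\max\{1,\|x_n-x^*\|,\|q\|/(1-b)\}$. Then $\|f(x_n)-x^*\|\le r_n$, and (3.3) and (3.4) give $\|y_n-x^*\|^2\le(1+C\varepsilon_n)r_n^2$. Hence $r_{n+1}^2\le(1+C\varepsilon_n)r_n^2$. It follows that $x_n$, $z_n$, $u_n$, $T_nz_n$, $y_n$ and $f(x_n)$ are bounded. Consequently,
$$\|z_n-x_n\|\le s_n,\qquad\|x_{n+1}-z_n\|\le\theta_n\rho_n+C\alpha_n\le C\theta_n.\tag{3.5}$$
Write $x_{n+1}-x^*=\alpha_n(f(x_n)-f(x^*))+(1-\alpha_n)(y_n-x^*)+\alpha_nq$. Using (2.1), (3.3) and (3.4), we get
$$\Delta_{n+1}\le b\alpha_n\Delta_n+(1-\alpha_n)\big(\Delta_n+C\varepsilon_n-\tfrac18\theta_n\rho_n^2\big)+2\alpha_n\langle q,x_{n+1}-x^*\rangle.\tag{3.6}$$

*Step 2: $t_n\to\infty$.* Suppose instead that $\sum\theta_n<\infty$. Then $\eta_n$ has a constant value $\eta\in(0,\frac12]$ for $n\ge n_0$. The operator $A_\eta x=A((1-\eta)x+\eta c)$ is monotone on $K$. Let $B$ be a maximal monotone extension of $A_\eta+N_K$, so that $a_n\in Bx_n$ for $n\ge n_0$.

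We have $\operatorname{dom}B\subset K$. Indeed, if $v\in By$ and $v'\in A_\eta P_Ky$, then $\langle v-v'-r(y-P_Ky),y-P_Ky\rangle\ge0$ for all $r>0$, which forces $y=P_Ky$.

Fix $m\ge n_0$. Lemma 2.2 gives an $\|a_m\|$-Lipschitz curve $\xi:[t_m,\infty)\to K$ with $\xi(t_m)=x_m$ and $-\xi'\in B\xi$ almost everywhere. Let $n\ge m$. The maximum in the definition of $\theta_n$ ensures that $\theta_n\|a_m\|\le s_n$. Hence, for almost every $t\in[t_n,t_{n+1}]$,
$$\|\xi(t)-\xi(t_n)\|\le s_n,\qquad\theta_n\|a_n+\xi'(t)\|\le2s_n,\qquad\langle a_n+\xi'(t),x_n-\xi(t)\rangle\ge0.$$
The vector $V_n=\int_{t_n}^{t_{n+1}}(a_n+\xi'(t))\,dt$ therefore satisfies $\|V_n\|\le2s_n$ and $\langle V_n,x_n-\xi(t_n)\rangle\ge-2s_n^2$. Since $\xi(t_{n+1})\in K$,
$$\|z_n-\xi(t_{n+1})\|^2\le\|x_n-\xi(t_n)-V_n\|^2\le\|x_n-\xi(t_n)\|^2+8s_n^2.$$
By (3.5) and induction on $n$,
$$\|x_n-\xi(t_n)\|\le\Big(8\sum_{i=m}^{n-1}s_i^2\Big)^{1/2}+C\sum_{i=m}^{n-1}\theta_i,$$
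where $C$ does not depend on $m$. Let $\delta_m$ be the limit of the right side as $n\to\infty$. Then $\delta_m\to0$.

Since $t_n$ converges, so does $\xi(t_n)$. Thus $\limsup_{n,n'\to\infty}\|x_n-x_{n'}\|\le2\delta_m$ for every $m\ge n_0$, and $x_n$ converges in norm to some $x\in K$. Then $w_n\to(1-\eta)x+\eta c$, and $\{a_n\}$ is bounded by (L). This gives $\theta_n\ge s_n/C$, contradicting $\sum s_n=\infty$.

*Step 3: weak cluster points of the averages lie in $\Gamma$.* Put
$$\bar x_N=\frac1{t_N-1}\sum_{n<N}\theta_nx_n\in K.$$
We have $\alpha_n\le\frac12$ and $\sum_{n<N}\alpha_n\le\log t_N$. Summing (3.6) therefore gives $\sum_{n<N}\theta_n\rho_n^2\le C(1+\log t_N)$. By Step 2 and the Cauchy–Schwarz inequality,
$$\frac1{t_N-1}\sum_{n<N}\theta_n\rho_n\to0.\tag{3.7}$$

Let $\bar x$ be a weak cluster point of $\{\bar x_N\}$. Fix $y\in K$ and $v\in Ay$. Monotonicity gives $\langle a_n,w_n-y\rangle\ge\langle v,x_n-y\rangle-C\eta_n$. With (3.3) and (3.5), this yields
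$$2\theta_n\langle v,x_n-y\rangle\le\|x_n-y\|^2-\|x_{n+1}-y\|^2+C(\varepsilon_n+\alpha_n+\theta_n\rho_n).$$
Sum over $n<N$, divide by $t_N-1$ and use (3.7). We obtain $\langle v,\bar x-y\rangle\le0$, so $\bar x\in M(A,K)$.

Now let $F=\bigcap_nFix(T_n)\cap\operatorname{argmin}_Kg$. If $n_k\uparrow\infty$, $\rho_{n_k}\to0$ and $z_{n_k}\rightharpoonup z$, then $z\in F$. This follows from (Z), the weak lower semicontinuity of $g$, and the proximal inequality
$$g(u_n)\le g(x^*)+\lambda^{-1}\|z_n-u_n\|\,\|u_n-x^*\|.$$
Put $h=\bar x-P_F\bar x$, so that $\langle h,z-P_F\bar x\rangle\le0$ for $z\in F$. By weak compactness, for each $\epsilon>0$ there are $\delta>0$ and $n_1$ such that $\langle h,z_n-P_F\bar x\rangle\le\epsilon$ whenever $n\ge n_1$ and $\rho_n\le\delta$. Hence, for all $n\ge n_1$,
$$\langle h,x_n-P_F\bar x\rangle\le\epsilon+C\rho_n/\delta+\|h\|s_n.$$
Averaging and using (3.7) gives $\|h\|^2\le\epsilon$. So $h=0$ and $\bar x\in\Gamma$. By (3.1),
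$$\limsup_{N\to\infty}\langle q,\bar x_N-x^*\rangle\le0.\tag{3.8}$$

*Step 4: convergence of the iterates.* We have $t_{n+1}\alpha_n=\theta_n$ and $t_{n+1}(1-\alpha_n)=t_n$. Multiplying (3.6) by $t_{n+1}$ and summing gives
$$t_N\Delta_N\le\Delta_0+b\sum_{n<N}\theta_n\Delta_n+2\sum_{n<N}\theta_n\langle q,x_{n+1}-x^*\rangle+C\sum_{n<N}t_n\varepsilon_n.$$
Divide by $t_N$. The last term tends to $0$ by dominated convergence. The preceding term has nonpositive upper limit, by (3.8) and because $x_{n+1}-x_n\to0$. Hence $L=\limsup\Delta_n$, which is finite, satisfies $L\le bL$. So $L=0$. $\square$

**Corollary 3.2.** *Under (H), scheme (3.2) converges in norm to $x^*$ in each of the following cases:*

*(i) $A$ is locally bounded on $K$, and $c\in K$ is arbitrary;*

*(ii) $c$ is an interior point of $K$, with no further condition on $A$.*

**Proof.** In case (i), (L) is immediate. In case (ii), the points $(1-\eta)x+\eta c$ are interior to $K$, so Lemma 2.1 gives (L). $\square$

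**Remark 3.3.** The data of Theorem 1.1 fall under case (i): there $A$ is Lipschitz, $M(A,K)=VI(A,K)$, and (Z) holds. Each step of (3.2) uses one projection, one proximal step, and one value of each of $A$, $T_n$ and $f$. Only $x_n$ and two real numbers are carried to the next step.

For separable $K$, a different method requires neither (L) nor an interior point.

**Theorem 3.4.** *Assume (H). Let $K$ be separable and $c\in\operatorname{icr}K$. Let $\{d_j\}_{j\ge0}$ enumerate the rational convex combinations of $c$ and a countable dense subset of $K$. Choose $a(d_j)\in Ad_j$, and put*
$$H_j=\{x\in H:\langle a(d_j),d_j-x\rangle\ge0\},\qquad R_j=P_KP_{H_j}.$$
*Run (3.2) with the zero operator in place of $A$ and the mappings $\widetilde T_n$ of (2.2) in place of $T_n$. Then $x_n\to x^*$ in norm.*

**Proof.** Each $R_j$ is nonexpansive. Since $d_j\in K\cap H_j$, this intersection is nonempty and equals $Fix(R_j)$. By Lemma 2.6, $\bigcap_jFix(R_j)=M(A,K)$. Lemma 2.4 shows that the $\widetilde T_n$ are quasi-nonexpansive and satisfy (Z), with
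$$\bigcap_nFix(\widetilde T_n)=\bigcap_nFix(T_n)\cap M(A,K).$$
Since $M(0,K)=K$, the new problem has the same set $\Gamma$. Theorem 3.1 applies. $\square$

We now show that the condition on the intrinsic core is necessary. An *evaluation method* for single-valued operators on $K$ is a deterministic rule of the following kind. At step $n$ it chooses $q_n\in K$ as a function of $Aq_0,\dots,Aq_{n-1}$. It then outputs $x_n\in H$ as a function of $Aq_0,\dots,Aq_n$. These functions are arbitrary and may depend on all the data except $A$. By repeating outputs, the definition covers any finite number of evaluations per iteration.

**Theorem 3.5.** *Suppose that $\operatorname{icr}K=\emptyset$. For every evaluation method there is a monotone map $A:K\to H$ with $VI(A,K)\neq\emptyset$ for which the outputs do not converge, even weakly, to a point of $M(A,K)$.*

**Proof.** The set $K$ contains two distinct points $p_0,p_1$. Put
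$$\chi(x)=\frac{\langle x-p_0,p_1-p_0\rangle}{\|p_1-p_0\|^2}.$$
Let $I_k=(-\infty,\frac13]$ for even $k$ and $I_k=[\frac23,\infty)$ for odd $k$. We answer the queries in stages $k=0,1,\dots$. Stage $k$ uses the convex function
$$h_k(x)=\delta_k\big(1+\operatorname{dist}(\chi(x),I_k)\big),$$
where $\delta_0=1$ and the later $\delta_k$ are chosen below. For a continuous convex function $\ell$ on $H$, let $\ell'(x)$ be its subgradient of least norm.

*The answers.* Suppose that $q_n$ is queried during stage $k=k(n)$. As $q_n\notin\operatorname{icr}K$, there is $y_n\in K$ with $q_n+s(q_n-y_n)\notin K$ for every $s>0$. Choose $\tau_n\in(0,2^{-n-1}]$ with
$$\tau_n\|y_n-p_j\|\le2^{-n-1}\|p_1-p_0\|/3\qquad(j=0,1).$$
Separating $q_n+s(q_n-y_n)$ from $K$ gives a continuous affine function $\varphi$, nonnegative on $K$, with $(1+s)\varphi(q_n)<s\varphi(y_n)$. Taking $s$ small and rescaling, we obtain a continuous affine $\varphi_n$ with
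$$\varphi_n\ge0\ \text{ on }K,\qquad\varphi_n(y_n)=4/\tau_n,\qquad\varphi_n(q_n)\le4^{-n}/2.$$
Set $\ell_n=h_k+4^{-n}-\varphi_n$. Answer the query with $\ell_i'(q_n)$, where $i$ is the first index in $\{0,\dots,n\}$ that maximizes $\ell_i(q_n)$. If the resulting output satisfies $\operatorname{dist}(\chi(x_n),I_k)\le\frac19$, begin stage $k+1$ with
$$\delta_{k+1}=\delta_k\big/\big(2+\max_{i\le n}|\chi(q_i)|\big).$$
Otherwise remain in stage $k$.

*The operator.* Put $\ell_\infty=h_k$ if there is a last stage $k$, and $\ell_\infty=0$ otherwise. In the second case $\delta_k\to0$. So in both cases $\limsup_n\ell_n(x)\le\ell_\infty(x)$ for $x\in K$, and the maximum $h(x)=\max_{0\le i\le\infty}\ell_i(x)$ is attained.

Define $Ax=\ell_i'(x)$ for the first maximizing index $i$, with $\infty$ placed last. Then
$$h(y)\ge h(x)+\langle Ax,y-x\rangle\qquad(x,y\in K),\tag{3.9}$$
so $A$ is monotone.

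For a stage $k'>k(n)$ we have $h_{k'}(q_n)\le\delta_{k'-1}\le h_{k(n)}(q_n)$. Hence, for $n<m\le\infty$,
$$\ell_m(q_n)\le h_{k(n)}(q_n)+4^{-n-1}<\ell_n(q_n).$$
Thus $Aq_n$ is the answer given above, and the method applied to $A$ outputs $\{x_n\}$.

*A solution exists.* Let $j\in\{0,1\}$ be the parity of the last stage, or $j=0$ if there is none. Put
$$y^*=p_j+\sum_n\tau_n(y_n-p_j)\in K.$$
Then $|\chi(y^*)-j|\le\frac13$. So $y^*$ minimizes $\ell_\infty$ on $H$, and $h_k(y^*)\le2$ for every stage $k$. Also $\varphi_n(y^*)\ge\tau_n\varphi_n(y_n)=4$, which gives $\ell_n(y^*)<0\le\ell_\infty(y^*)$ for finite $n$. Therefore $Ay^*=\ell_\infty'(y^*)=0$, and $y^*\in VI(A,K)$.

*The method fails.* If there are infinitely many stages, then $\chi(x_n)\le\frac49$ and $\chi(x_n)\ge\frac59$ each hold infinitely often. In that case $\{x_n\}$ has no weak limit.

If $k$ is the last stage, then $\operatorname{dist}(\chi(x_n),I_k)>\frac19$ for all large $n$. It remains to check that $\chi(p)\in I_k$ for every $p\in M(A,K)$. For $x=p+t(y^*-p)$ with $0<t<1$, Minty's inequality gives $\langle Ax,y^*-x\rangle\ge0$. By (3.9), $h_k(x)\le h(x)\le h(y^*)=\delta_k$, so $\chi(x)\in I_k$. Letting $t\to0$ completes the proof. $\square$

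**Corollary 3.6.** *For a nonempty separable closed convex set $K\subset H$, the following are equivalent.*

*(i) $\operatorname{icr}K\ne\emptyset$.*

*(ii) For all $g$, $\{T_n\}$ and $f$ as in (H), some evaluation method converges in norm to $x^*$ for every monotone $A:K\to H$ with $\Gamma\ne\emptyset$.*

*(iii) Some evaluation method converges weakly to a point of $M(A,K)$ for every monotone $A:K\to H$ with $VI(A,K)\ne\emptyset$.*

**Proof.** Theorem 3.4, with $q_n=d_n$, shows that (i) implies (ii). Taking $g=0$, $T_n=I$ and $f$ constant shows that (ii) implies (iii). Theorem 3.5 shows that (iii) implies (i). $\square$

## 4. Application

In [19, Section 4], a monotone inclusion is handled through the resolvents of its operator. When the operator is defined near $K$, its values suffice. The accompanying mappings need not converge in any sense.

**Theorem 4.1.** *Let $B$ be maximal monotone in $H$ with $K\subset\operatorname{int}\operatorname{dom}B$, and let $g$ and $f$ be as in (H). Let $R_j:K\to K$ $(j\ge0)$ be quasi-nonexpansive, with each $I-R_j$ demiclosed at $0$. Suppose that*
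$$\Omega=\bigcap_jFix(R_j)\cap(B+N_K)^{-1}(0)\cap\operatorname{argmin}_Kg\ne\emptyset.$$
*Then (3.2), with any $c\in K$, $A=B|_K$ and $T_n=I+\sum_{j\le n}2^{-j-3}(R_j-I)$, converges in norm to the fixed point of $P_\Omega f$.*

**Proof.** The sum of two maximal monotone operators is maximal when the domain of one meets the interior of the domain of the other [17]. So $B+N_K$ is maximal monotone, and $M(A,K)=(B+N_K)^{-1}(0)$. Lemma 2.1 shows that $A$ is locally bounded. Lemma 2.4, with the identity as its first sequence, gives the required properties of $\{T_n\}$. Now apply Corollary 3.2(i). $\square$

For example, take $K=H=\ell^2$, and write $x=(\xi_k)_{k\ge1}$. The theorem covers
$$Bx=(-\xi_2,\xi_1,0,0,\dots)+\partial\phi(x),\qquad\phi(x)=|\xi_3|+\sum_{k\ge4}\xi_k^{2k}.$$
This operator has a rotational part, has no continuous selection, and is unbounded on the unit ball.

## 5. Conclusion

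With the modified iteration (3.2), inverse strong monotonicity in Sow's theorem can be replaced by monotonicity and local boundedness. Monotonicity alone suffices when $K$ has an interior point. Solutions are understood in Minty's sense, which agrees with the usual sense for hemicontinuous operators. On a separable set, a deterministic evaluation method for all monotone operators exists exactly when the intrinsic core is nonempty.

No rate of norm convergence is claimed, and the method of Theorem 3.4 stores every operator value it obtains. The operator in Theorem 3.5 need not be hemicontinuous, so the case of hemicontinuous operators on sets with empty intrinsic core is not settled here.
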